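# Hopping Rules and the Spectral Decay of Multi-View Diffusion Maps

Claude

*Autonomous unpublished manuscript*

## Abstract

Multi-view diffusion maps fuse $L\ge2$ positive semidefinite kernels $K_1,\dots,K_L$ into a block matrix whose off-diagonal blocks are $K_lK_m$ and whose diagonal blocks vanish. The associated random walk must change view at every step. In this paper we ask how this hopping rule affects the decay of the spectrum. We show that the $j$-th largest eigenvalue of the multi-view kernel is at most one quarter of the square of the $j$-th largest eigenvalue of the kernel sum. For two views this is Drury's matrix arithmetic–geometric mean inequality. We then weight the blocks by an arbitrary symmetric nonnegative matrix with no zero row, and determine the best exponent that can replace the square in a bound valid for all kernels. This exponent is always $2$, $3/2$, $4/3$, $1$ or $0$, and it is attained by Gaussian kernels on three points of a line. Among simple graphs without isolated vertices, only the complete graph gives $2$. The same exponents govern the row-normalized matrices when the ratio between the degrees is bounded, and we show that some such restriction is necessary.

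## 1. Introduction

Kernel methods for dimensionality reduction, such as Diffusion Maps (DM) [2], describe a dataset by the leading eigenvectors of an affinity matrix. The number of coordinates needed for a given accuracy depends on how fast the eigenvalues decay. When several views of the same objects are available, their kernels must first be fused, and the method of fusion affects this decay.

The simplest method adds the kernels [3]. Building on de Sa's two-view construction [4], Lindenbaum, Yeredor, Salhov and Averbuch [1] proposed a random walk that is forced to hop between views. In their experiments its spectrum decays faster than that of the kernel sum. Their theory treats two views and bounds only a product of trailing eigenvalues. Ding, Shen and Wu [5] derived limiting operators and noise robustness for any number of views. They also suggested that allowing transitions within a view may weaken the fusion, and did not quantify this. Other schemes for switching between views are studied in [6].

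Forbidding the walk to stay in its view is one of many possible rules. One could let it stay with some probability, or let it hop only between selected pairs of sensors. We ask which rules guarantee which rate of decay. The multi-view kernel is quadratic in the single-view kernels, so one might expect any reasonable rule to square the eigenvalues of the kernel sum. This is true for the rule of [1], but it fails as soon as a single hop is removed.

We obtain the following results.

1. For the kernel of [1] with any number of views, we bound each eigenvalue by the square of the corresponding eigenvalue of the kernel sum, with the best constant $1/4$ (Theorem 1).
2. For the normalized walk, we find the optimal comparison with the kernel sum when all degrees are equal, and a bound in terms of the degree ratio otherwise (Theorem 2). With unbalanced degrees the comparison can be reversed completely (Proposition 1).
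3. Our main result determines the worst-case decay exponent of every hopping rule, that is, of every symmetric nonnegative weight matrix with no zero row. Exactly five values occur (Theorem 3).
4. We apply this classification to hopping along a graph and to the generalized two-view kernel of [1].

Section 2 gives the background, and Section 3 formulates the problem and reviews the known inequalities. Section 4 treats the kernel of [1], and Section 5 treats general rules. Applications appear in Section 6 and a discussion in Section 7. One proof is deferred to the Appendix.

## 2. Background

### 2.1 Notation and standard facts

For a matrix $A$ with real spectrum, $\lambda_1(A)\ge\lambda_2(A)\ge\cdots$ are its eigenvalues, and $N(A,t)$ is the number of them that exceed $t$. We write $J$ for an all-ones matrix and $\mathbf 1$ for an all-ones vector. The relation $A\preceq B$ means that $B-A$ is positive semidefinite (PSD).

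We use the Courant–Fischer theorem, Sylvester's law of inertia [7], and two further facts.

- *Ostrowski's theorem* [7]. If $A$ is symmetric and $D$ is positive and diagonal, then $\lambda_j(D^{-1}A)=\lambda_j(A)/\vartheta_j$ for some $\vartheta_j$ between the smallest and largest diagonal entries of $D$.
- *Finsler's lemma* [8]. If a symmetric matrix $A$ is negative definite on $v^\perp$, then $A-a\,vv^T$ is negative definite for all large $a$.

### 2.2 The multi-view kernel and the kernel sum

A *kernel* is a real symmetric PSD matrix of size $M\times M$. The *Gaussian kernel* of points $p_1,\dots,p_M$ has entries $\exp(-|p_i-p_{i'}|^2/2)$.

Given kernels $K_1,\dots,K_L$ with $L\ge2$, the *multi-view kernel* $\widehat K$ of [1] has blocks $K_lK_m$ for $l\neq m$ and zero diagonal blocks. The *kernel sum* and its eigenvalues are
$$K^+=K_1+\dots+K_L,\qquad \mu_j=\lambda_j(K^+).$$
We exclude the trivial case $K^+=0$.

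Dividing each row of $\widehat K$ and of $K^+$ by its sum gives the transition matrices $\widehat P$ and $P^+$. Whenever we normalize, we assume that the kernels have nonnegative entries and positive row sums. These row sums are the *degrees*. We denote by $\kappa$ the ratio of the largest degree to the smallest, taken over all points and all views.

## 3. Hopping rules: problem formulation and prior work

**Definition 1.** A *hopping rule* is a symmetric $L\times L$ matrix $W$ with nonnegative entries and no zero row. Its kernel is
$$\widehat K_W=[\,W_{lm}K_lK_m\,]_{l,m=1}^L,$$
and $\widehat P_W$ is the row normalization of $\widehat K_W$.

The rule of [1] is $W=J-I$. We use the notation $\widehat K_W$ for any symmetric matrix $W$. For $x=(x_1,\dots,x_L)$ with $x_l\in\mathbb R^M$,
$$x^T\widehat K_Wx=\sum_{l,m}W_{lm}\langle y_l,y_m\rangle,\qquad y_l=K_lx_l. \tag{1}$$
In particular, $W\preceq W'$ implies $\widehat K_W\preceq\widehat K_{W'}$.

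**Definition 2.** An exponent $\gamma\ge0$ is *admissible* for $W$ if there is a constant $C$, depending only on $W$ and $\gamma$, such that
$$\lambda_j(\widehat K_W)\le C\,\mu_1^{2-\gamma}\mu_j^{\gamma} \tag{2}$$
for all $M$, all kernels and all $1\le j\le M$. Here $0^0=1$.

The factor $\mu_1^{2-\gamma}$ makes (2) invariant under a common rescaling of the kernels. If $\gamma$ is admissible, so is every smaller nonnegative exponent. Our goal is to find the largest one.

### 3.1 Two views

For $L=2$, the $M$ largest eigenvalues of $\widehat K$ are the singular values $s_j(K_1K_2)$. Bhatia and Kittaneh [9] proved that $2s_j(K_1K_2)\le\lambda_j(K_1^2+K_2^2)$. They later asked [10] whether
$$s_j(K_1K_2)\le\tfrac14\lambda_j(K_1+K_2)^2. \tag{3}$$
Drury [11] proved (3), and Lin [12] simplified his proof. Thus the exponent $2$ is known to be admissible for two views with the rule $J-I$. The bound in [1, Theorem 6] is of a different kind: it compares a product of eigenvalues of $K_1K_2$ with the same product for the Hadamard product $K_1\circ K_2$.

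### 3.2 More views

The inequality of [9] extends at once to $L$ views. Since $J-I\preceq(1-1/L)J$, we have
$$\lambda_j(\widehat K)\le(1-1/L)\,\lambda_j(\widehat K_J)=(1-1/L)\,\lambda_j\Big(\sum_lK_l^2\Big).$$
This route cannot extend (3), because Theorem 3 shows that the rule $J$ has exponent $1$. We are not aware of an earlier version of (3) for $\widehat K$ with $L\ge3$, or of a study of (2) for general $W$.

If the kernels commute, then $\widehat K_W$ splits into $M$ matrices of the form $\operatorname{diag}(k)\,W\operatorname{diag}(k)$. In that case (2) holds with $\gamma=2$ whenever $W$ has one positive eigenvalue. The exponents $3/2$, $4/3$ and $1$ below are therefore caused by noncommutativity.

## 4. Spectral decay of the multi-view kernel

### 4.1 Counting eigenvalues

All our upper bounds come from one lemma. Its first step is the finite-dimensional form of the Birman–Schwinger principle [13].

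**Lemma 1.** Let $W$ be symmetric. Suppose that $W\preceq B-\operatorname{diag}(\tau_1,\dots,\tau_L)$, where $\tau_l\ge0$ and $B$ is PSD of rank at most $r$, with $1\le r\le L$. Then, for $1\le j\le M$,
$$\lambda_{r(j-1)+1}(\widehat K_W)\le\max_l\ \max_{0\le k\le\|K_l\|}\big(B_{ll}\,\mu_jk-\tau_lk^2\big). \tag{4}$$
In particular,
$$\lambda_{r(j-1)+1}(\widehat K_W)\le\max_l\ \min\Big\{B_{ll}\,\mu_1\mu_j,\ \frac{B_{ll}^2\,\mu_j^2}{4\tau_l}\Big\}, \tag{5}$$
where the second entry is read as $\infty$ if $\tau_l=0$.

*Proof.* Fix $s>\mu_j$. Let $\lambda$ exceed the right side of (4) with $\mu_j$ replaced by $s$. Then $\lambda>0$, and for every eigenvalue $k$ of $K_l$,
$$\frac{B_{ll}\,k^2}{\tau_lk^2+\lambda}\le\frac ks. \tag{6}$$

Write $B_{lm}=b_l\cdot b_m$ with $b_l\in\mathbb R^r$. Let $V$ be the $LM\times rM$ matrix with block rows $b_l^T\otimes K_l$, so that $VV^T=\widehat K_B$. Let $\Delta$ be the block diagonal matrix with the positive definite blocks $\tau_lK_l^2+\lambda I$. By (1),
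$$\widehat K_W-\lambda I\preceq VV^T-\Delta.$$
By Sylvester's law, and because $XX^T$ and $X^TX$ have the same nonzero eigenvalues,
$$N(\widehat K_W,\lambda)\le N(\Delta^{-1/2}VV^T\Delta^{-1/2},1)=N(V^T\Delta^{-1}V,1).$$

Using $b_lb_l^T\preceq B_{ll}I_r$ and (6), we get
$$V^T\Delta^{-1}V=\sum_lb_lb_l^T\otimes K_l^2(\tau_lK_l^2+\lambda I)^{-1}\preceq\frac1s\,I_r\otimes K^+.$$
Hence $N(\widehat K_W,\lambda)\le r\,N(K^+,s)\le r(j-1)$, which means that $\lambda_{r(j-1)+1}(\widehat K_W)\le\lambda$. Letting $\lambda$ and then $s$ decrease gives (4).

For (5), either drop the term $-\tau_lk^2$ and use $\|K_l\|\le\mu_1$, or maximize over all real $k$. ∎

### 4.2 The unnormalized kernel

**Theorem 1.** For all $L\ge2$, all kernels and all $1\le j\le M$,
$$\lambda_j(\widehat K)\le\tfrac14\,\mu_j^2,\qquad \lambda_{(L-1)(j-1)+1}(-\widehat K)\le\Big(1-\frac1L\Big)^2\mu_j^2.$$
Both constants are best possible for every $L$.

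*Proof.* For the first bound, apply (5) to $W=J-I$ with $B=J$, $\tau_l=1$ and $r=1$.

For the second, apply (5) to $W=I-J$ with $B=2(I-J/L)$, $\tau_l=1$ and $r=L-1$. The hypothesis holds because $B-I-W=(1-2/L)J$ is PSD.

Equality holds in the first bound for $M=1$ and $K_1=K_2=1$, with all other kernels zero. For the second, let $u_1,\dots,u_L$ be the unit vectors pointing to the vertices of a regular simplex in $\mathbb R^{L-1}$, and put $K_l=u_lu_l^T$. Then $K^+=\frac L{L-1}I$, and $(u_1,\dots,u_L)$ is an eigenvector of $\widehat K$ with eigenvalue $-1$. ∎

Since $\widehat K\preceq\widehat K_J$ and $\widehat K_J$ has rank at most $M$, the first bound covers all positive eigenvalues. It says that
$$N(\widehat K,\delta)\le N(K^+,2\sqrt\delta)\qquad\text{for every }\delta>0.$$
For $L=2$ it is Drury's inequality (3), which we did not use.

### 4.3 The transition matrix

Define, for $0\le\mu\le1$,
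$$f_L(\mu)=\begin{cases}\dfrac{L^2\mu^2}{4(L-1)},&\mu\le 2/L,\\[2mm] \dfrac{L\mu-1}{L-1},&\mu\ge 2/L.\end{cases}$$
Note that $f_L(\mu)<\mu$ for $0<\mu<1$.

**Theorem 2.** For kernels with nonnegative entries and degree ratio $\kappa$, and for $1\le j\le M$,
$$\lambda_j(\widehat P)\le\kappa^2f_L\big(\lambda_j(P^+)\big).$$
When $\kappa=1$, the function $f_L$ cannot be replaced by a continuous function that is smaller at some point. This remains true for Gaussian kernels of one-dimensional views.

*Proof.* Rescale the kernels so that the largest degree is $1$. Then $\|K_l\|\le1$. The row sums of $K^+$ are at most $L$, so $\mu_j\le L\lambda_j(P^+)$ by Ostrowski's theorem. By (4) with $B=J$ and $\tau_l=1$,
$$\lambda_j(\widehat K)\le\max_{0\le k\le1}\big(L\lambda_j(P^+)\,k-k^2\big)=(L-1)\,f_L\big(\lambda_j(P^+)\big).$$
The row sums of $\widehat K$ are at least $(L-1)\kappa^{-2}$. A second use of Ostrowski's theorem proves the bound.

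For sharpness, fix a rational $\rho\in[0,1]$ and assign to each point a pattern of $L$ signs. A fraction $\rho$ of the points carry the two constant patterns equally often. The remaining points carry all $2^L$ patterns equally often. This defines vectors $\sigma_l\in\{\pm1\}^M$ with $\sigma_l\cdot\mathbf 1=0$ and $\sigma_l\cdot\sigma_m=\rho M$ for $l\ne m$.

For $0<\beta<1$, put
$$K_l=\frac{J+\beta\sigma_l\sigma_l^T}{1+\beta}.$$
This is the Gaussian kernel of a view that takes two real values. All degrees equal $M/(1+\beta)$.

The normalized Gram matrix of the $\sigma_l$ is $G=(1-\rho)I+\rho J$. Apart from zeros, $P^+$ has the eigenvalue $1$ and the eigenvalues of $\beta G/L$. Likewise, $\widehat P$ has the eigenvalues of $(J-I)/(L-1)$ and those of $\beta^2(G-I)/(L-1)$. Thus
$$\lambda_2(P^+)=\frac{\beta\,(1+(L-1)\rho)}{L},\qquad\lambda_2(\widehat P)=\beta^2\rho.$$
Taking $\rho=1/(L-1)$ gives equality at every $\mu\in(0,2/L)$. Taking $\rho\ge1/(L-1)$ and letting $\beta\to1$ gives equality in the limit on a dense subset of $[2/L,1]$. ∎

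So when all degrees are equal, $\lambda_j(\widehat P)\le\lambda_j(P^+)$ for every $j\le M$. This agrees with the ordering observed in [1, Section 6.1.1]. Without a condition on the degrees, the ordering can fail as badly as possible.

**Proposition 1.** For every $L\ge2$ and $\epsilon>0$, there is a finite dataset in some Euclidean space such that $L$ identical Gaussian views of it satisfy $\lambda_2(P^+)<\epsilon$ and $\lambda_2(\widehat P)>1-\epsilon$.

The proof is given in the Appendix.

## 5. General hopping rules

Call a view $l$ *redundant* if row $l$ of $W$ is a linear combination of the other rows. Equivalently, $\nu_l\ne0$ for some $\nu\in\ker W$. Let $Z$ be the set of redundant views and $R$ its complement. We write $W_{ZZ}$ and $W_{RR}$ for the corresponding principal submatrices. Since $\mathbf 1^TW\mathbf 1>0$, every hopping rule has a positive eigenvalue.

**Theorem 3.** For every hopping rule $W$, the admissible exponents form the interval $[0,\gamma(W)]$, where $\gamma(W)$ is given by the following table.

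| Positive eigenvalues of $W$ | Redundant views | $\gamma(W)$ |
|---|---|---|
| one | $Z=\emptyset$ | $2$ |
| one | $Z\ne\emptyset$, $W_{ZZ}=0$, and $R$ has one element | $3/2$ |
| one | $Z\ne\emptyset$, $W_{ZZ}=0$, and $R$ has at least two elements | $4/3$ |
| one | $Z\neq\emptyset$ and $W_{ZZ}\ne0$ | $1$ |
| at least two | arbitrary | $0$ |

Every larger exponent already fails for $M=j=3$ and Gaussian kernels of one-dimensional views.

We first describe the rules in the second and third rows. We then prove admissibility, and finally construct the examples. Throughout, $c$ and $C$ denote positive constants that depend at most on $W$.

### 5.1 Rules with one positive eigenvalue

**Lemma 2.** Let $W$ be a hopping rule with exactly one positive eigenvalue.

(a) If $l\ne m$, $W_{lm}=0$, then rows $l$ and $m$ are positive multiples of each other.

(b) Suppose that $Z\ne\emptyset$ and $W_{ZZ}=0$. Then $|Z|\ge2$ and $R\ne\emptyset$. Moreover, there are vectors $u\in\mathbb R^Z$ and $v\in\mathbb R^R$ with positive entries, and numbers $a,\tau>0$, such that
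$$W_{ZR}=uv^T,\qquad W_{RR}\preceq a\,vv^T-\tau I.$$

*Proof.* We first note that if $x^TWx\ge0$ on a two-dimensional subspace, then this subspace contains a nonzero vector of $\ker W$. Indeed, it contains a vector $x\neq0$ orthogonal to the top eigenvector of $W$. On the orthogonal complement of that eigenvector $W$ is negative semidefinite, so $x^TWx\ge0$ forces $Wx=0$.

(a) The form is nonnegative on the span of $e_l$ and $e_m$, so the two rows are linearly dependent. Both rows are nonnegative and nonzero.

(b) Since $W$ has no zero column, each nonzero kernel vector has at least two nonzero entries. Hence $|Z|\ge2$. Also $R\ne\emptyset$, because $W\ne0$.

By (a), the rows indexed by $Z$ are proportional, so $W_{ZR}=uv^T$ with $u>0$ and $v\ge0$. If $v_m=0$ for some $m\in R$, then (a) makes row $m$ proportional to these rows. This would put $m$ in $Z$, so $v>0$.

Suppose that a nonzero $y\in\mathbb R^R$ satisfies $v\cdot y=0$ and $y^TW_{RR}y\ge0$. Extend $y$ by zeros and fix $l\in Z$. The form of $W$ is nonnegative on the span of $e_l$ and $y$, so this span contains a nonzero kernel vector. Kernel vectors vanish on $R$, so this vector is a multiple of $e_l$, which is impossible. Hence $W_{RR}$ is negative definite on $v^\perp$, and Finsler's lemma gives $a$ and $\tau$. ∎

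### 5.2 Admissibility of $\gamma(W)$

Rescale the kernels so that $\mu_1=1$, and write $\mu=\mu_j\in[0,1]$.

**Exponent 0.** By (1), $\lambda_j(\widehat K_W)\le\|W\|$ for every rule.

**Exponent 1.** If $W$ has one positive eigenvalue, then $W\preceq B$ for a PSD matrix $B$ of rank one. Inequality (5) with $\tau_l=0$ gives $\lambda_j(\widehat K_W)\le C\mu$.

**Exponent 2.** If in addition $Z=\emptyset$, then $W$ is invertible. For small $\tau>0$, the matrix $W+\tau I$ still has one positive eigenvalue. So $W\preceq B-\tau I$ with $B$ PSD of rank one, and (5) gives $\lambda_j(\widehat K_W)\le C\mu^2$.

**Exponents 4/3 and 3/2.** Take $u,v,a,\tau$ from Lemma 2(b). By the bound for exponent $1$, we may assume $\mu>0$.

For $0<\epsilon\le\epsilon_0=(2a)^{-1/2}$, let $b$ equal $\epsilon u$ on $Z$ and $v/\epsilon$ on $R$, and put $B=bb^T$. The off-diagonal blocks of $B$ and $W$ agree. Therefore, for $x\in\mathbb R^L$,
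$$\begin{aligned}x^T(B-W)x&=\epsilon^2(u\cdot x_Z)^2+\epsilon^{-2}(v\cdot x_R)^2-x_R^TW_{RR}x_R\\&\ge\frac{(v\cdot x_R)^2}{2\epsilon^2}+\tau|x_R|^2.\end{aligned}\tag{7}$$
We may thus apply (5) with $\tau_l=0$ on $Z$ and $\tau_l=\tau$ on $R$. Using the first entry of the minimum on $Z$ and the second on $R$, we obtain
$$\lambda_j(\widehat K_W)\le C\max\{\epsilon^2\mu,\ \epsilon^{-4}\mu^2\}.$$
The choice $\epsilon=\epsilon_0\mu^{1/6}$ gives $C\mu^{4/3}$.

If $R=\{m\}$, then (7) allows the larger value $\tau_m=v_m^2/(2\epsilon^2)$. In that case
$$\lambda_j(\widehat K_W)\le C\max\{\epsilon^2\mu,\ \epsilon^{-2}\mu^2\},$$
and the choice $\epsilon=\epsilon_0\mu^{1/4}$ gives $C\mu^{3/2}$.

### 5.3 Three points on a line

Let $K(t,\phi)$ be the Gaussian kernel of the points
$$0,\qquad t(1+\phi),\qquad t(1-\phi).$$
Changing the sign of $\phi$ exchanges the two nearby points. We write all matrices and vectors in the orthonormal basis
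$$e_1,\qquad (e_2+e_3)/\sqrt2,\qquad (e_3-e_2)/\sqrt2,$$
and split $\alpha\in\mathbb R^3$ as $(\alpha',\alpha_3)$ with $\alpha'\in\mathbb R^2$.

**Lemma 3.** There are absolute constants $\phi_0,c,C>0$ such that the following statements hold for $0<t\le1$ and $|\phi|\le\phi_0$.

(a) The $(3,3)$ entry of $K(t,\phi)$ is at most $2t^2\phi^2$.

(b) There is a vector $\omega=\omega(t,\phi)\in\mathbb R^2$, smooth and odd in $\phi$, with $c|\phi|\le|\omega|\le C|\phi|$ and the following property. For each $\zeta\in\mathbb R^2$ there is a vector $x$, linear in $\zeta$, such that
$$K(t,\phi)\,x=(\zeta,\ \omega\cdot\zeta),\qquad|x|\le Ct^{-2}|\zeta|.$$

(c) Let $\phi>0$. For each $\alpha\in\mathbb R^3$ there are vectors $x_\pm$, linear in $\alpha$, such that $|x_\pm|\le C|\alpha|$, $\ |K(t,\pm\phi)x_\pm|\le Ct^2|\alpha|$, and
$$K(t,\phi)\,x_++K(t,-\phi)\,x_-=t^2(\alpha',\ \phi\alpha_3).$$

(d) $\lambda_3(K(1,\phi))\ge c\phi^2$.

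*Proof.* Put $p=\sqrt2\,e^{-t^2(1+\phi^2)/2}$ and $q=e^{-2t^2\phi^2}$. In the chosen basis,
$$K(t,\phi)=\begin{pmatrix}A&w\\w^T&1-q\end{pmatrix},$$
where
$$A=\begin{pmatrix}1&p\cosh(t^2\phi)\\p\cosh(t^2\phi)&1+q\end{pmatrix},\qquad w=\begin{pmatrix}p\sinh(t^2\phi)\\0\end{pmatrix}.$$
Part (a) follows from $1-q\le2t^2\phi^2$.

(b) The determinant of $A$ is analytic in $(t^2,\phi)$. It vanishes at $t=0$ and equals $2(1-e^{-t^2})$ at $\phi=0$. So $t^{-2}\det A$ extends continuously to $[0,1]\times[-1,1]$ and is positive where $\phi=0$. By compactness, $ct^2\le\det A\le Ct^2$ for $|\phi|\le\phi_0$.

It follows that $\|A^{-1}\|\le Ct^{-2}$, and that the first column of $A^{-1}$ has norm at least $ct^{-2}$. Since $|w|$ is comparable to $t^2|\phi|$, the vector $\omega=A^{-1}w$ has norm comparable to $|\phi|$. It is odd in $\phi$, because $A$ is even and $w$ is odd. Take $x=(A^{-1}\zeta,0)$.

(c) With $\omega=\omega(t,\phi)$, apply (b) for $\pm\phi$ to
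$$\zeta_\pm=\frac{t^2}2\Big(\alpha'\pm\alpha_3\,\phi\,\frac{\omega}{|\omega|^2}\Big).$$
Then $|\zeta_\pm|\le Ct^2|\alpha|$. The two images are $(\zeta_\pm,\pm\omega\cdot\zeta_\pm)$, and their sum is $t^2(\alpha',\phi\alpha_3)$.

(d) For $t=1$,
$$\det K(1,\phi)=(1-q)\det A-(1+q)\,p^2\sinh^2\phi=4(1-2/e)\,\phi^2+O(\phi^4).$$
The two largest eigenvalues are at most $3$. Decreasing $\phi_0$ if necessary gives the claim. ∎

### 5.4 Sharpness of $\gamma(W)$

In every example below, $K_l=K(t_l,\phi_l)$ for each $l$. The trace of $K^+$ is $3L$, so $L\le\mu_1\le3L$. By Lemma 3(a),
$$\mu_3\le2\sum_lt_l^2\phi_l^2. \tag{8}$$

To bound $\lambda_3(\widehat K_W)$ from below, we exhibit a linear map $\alpha\mapsto x\in\mathbb R^{3L}$ with $|x|\le C|\alpha|$ and $x^T\widehat K_Wx\ge\delta|\alpha|^2$. The Courant–Fischer theorem then gives $\lambda_3(\widehat K_W)\ge\delta/C^2$.

Any view that is not mentioned has $K_l=K(1,0)$ and $x_l=0$. The parameter $\theta>0$ tends to zero.

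**Exponent 0.** Let all kernels equal $K(1,0)$, which has rank two. Then $\mu_3=0$. If $W$ has at least two positive eigenvalues, then $\widehat K_W=W\otimes K(1,0)^2$ has at least four. So no $\gamma>0$ is admissible.

**Exponent 2.** Let all kernels equal $K(1,\theta)$. Then $\mu_3\le2L\theta^2$. By Lemma 3(d),
$$\lambda_3(\widehat K_W)\ge\lambda_1(W)\,\lambda_3(K(1,\theta))^2\ge c\theta^4.$$
So no $\gamma>2$ is admissible.

**Exponent 1.** Suppose that $W_{ZZ}\ne0$, so that $S=\sum_{l,m\in Z}W_{lm}>0$. A generic vector $\nu\in\ker W$ has $\nu_l\ne0$ for all $l\in Z$. Fix such a vector, and put $K_l=K(1,\theta/\nu_l)$ for $l\in Z$ and $K_l=K(1,0)$ for $l\in R$. By (8), $\mu_3\le C\theta^2$.

By Lemma 3(b), $\omega(1,\phi)=\phi\,\omega_0+O(\phi^2)$ with $\omega_0\ne0$. In every view, apply Lemma 3(b) to
$$\zeta_l=\alpha'+\nu_l\,\alpha_3\,\frac{\omega_0}{|\omega_0|^2}.$$
This gives $y_l=K_lx_l=(\zeta_l,z_l)$, where $z_l=0$ for $l\in R$ and
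$$z_l=\theta\alpha_3+O\big(\theta|\alpha'|+\theta^2|\alpha_3|\big)\qquad\text{for }l\in Z.$$
Since $W\nu=0$, the first two coordinates contribute exactly $(\mathbf 1^TW\mathbf 1)|\alpha'|^2$ to (1). Therefore
$$x^T\widehat K_Wx=(\mathbf 1^TW\mathbf 1)|\alpha'|^2+S\theta^2\alpha_3^2+O(\theta)\big(|\alpha'|^2+\theta^2\alpha_3^2\big)\ge c\theta^2|\alpha|^2.$$
So $\lambda_3(\widehat K_W)\ge c\theta^2$, and no $\gamma>1$ is admissible.

In the two remaining cases, Lemma 2(b) turns (1) into
$$x^T\widehat K_Wx=2\Big\langle\sum_{l\in Z}u_ly_l,\ \sum_{m\in R}v_my_m\Big\rangle+\sum_{l,m\in R}W_{lm}\langle y_l,y_m\rangle. \tag{9}$$
Number the views so that $1,2\in Z$ and $3\in R$.

**Exponent 3/2.** Put $K_1=K_3=K(1,\theta)$ and $K_2=K(1,-\theta)$. By (8), $\mu_3\le6\theta^2$.

Apply Lemma 3(c) to the vector $(\theta\alpha',\alpha_3)$, and set
$$x_1=x_+/u_1,\qquad x_2=x_-/u_2,\qquad x_3=\alpha.$$
Then $u_1y_1+u_2y_2=\theta\alpha$. By (9) and Lemma 3(d),
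$$x^T\widehat K_Wx\ge2v_3\,\theta\,\alpha^TK_3\alpha\ge c\theta^3|\alpha|^2.$$
So no $\gamma>3/2$ is admissible.

**Exponent 4/3.** Suppose also that $4\in R$. Put
$$K_1=K(1,\theta^3),\quad K_2=K(1,-\theta^3),\quad K_3=K(\theta^2,\theta),\quad K_4=K(\theta^2,-\theta).$$
By (8), $\mu_3\le8\theta^6$.

Lemma 3(c), applied to views $3$ and $4$, gives $x_3$ and $x_4$ of norm at most $C|\alpha|$ such that
$$v_3y_3+v_4y_4=\theta^4(\alpha',\theta\alpha_3),\qquad|y_3|,\,|y_4|\le C\theta^4|\alpha|.$$
Hence the last sum in (9) is at least $-C_1\theta^8|\alpha|^2$, where $C_1>0$ depends only on $W$.

The same lemma, applied to views $1$ and $2$, gives $x_1$ and $x_2$ of norm at most $C|\alpha|$ such that
$$u_1y_1+u_2y_2=C_1(\alpha',\theta^3\alpha_3).$$
By (9),
$$x^T\widehat K_Wx\ge2C_1\big(\theta^4|\alpha'|^2+\theta^8\alpha_3^2\big)-C_1\theta^8|\alpha|^2\ge C_1\theta^8|\alpha|^2.$$
So $\lambda_3(\widehat K_W)\ge c\theta^8$, and no $\gamma>8/6=4/3$ is admissible.

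This completes the proof of Theorem 3. ∎

### 5.5 Row normalization

**Corollary 1.** For every hopping rule $W$ there is a constant $C$ such that
$$\lambda_j(\widehat P_W)\le C\kappa^2\,\lambda_j(P^+)^{\gamma(W)}$$
for all kernels with nonnegative entries and degree ratio $\kappa$, and all $1\le j\le M$. No larger exponent is possible, even for Gaussian kernels with $\kappa\le3$.

*Proof.* Rescale so that the largest degree is $1$. Then $\mu_1\le L$ and $\mu_j\le L\lambda_j(P^+)$. The row sums of $\widehat K_W$ are at least $\kappa^{-2}\min_l\sum_mW_{lm}$. The bound now follows from Theorem 3 and Ostrowski's theorem.

In the examples of Section 5.4 all degrees lie in $[1,3]$. So normalization multiplies each eigenvalue by a factor between two positive constants. ∎

## 6. Applications

### 6.1 Hopping along a graph

Suppose that the walk may hop only along the edges of a graph on the views.

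**Corollary 2.** Let $W$ be the adjacency matrix of a simple graph without isolated vertices. Then $\gamma(W)$ equals

- $2$ for a complete graph;
- $3/2$ for a star with at least two leaves;
- $4/3$ for a clique of size at least two that is completely joined to an independent set of size at least two;
- $1$ for every other complete multipartite graph;
- $0$ for every graph that is not complete multipartite.

*Proof.* If $W$ has one positive eigenvalue, Lemma 2(a) shows that non-adjacent vertices have the same neighbors. So the graph is complete multipartite, as in Smith's theorem [14].

Conversely, consider a complete multipartite graph with $k\ge2$ parts, and let $E$ be the $L\times k$ incidence matrix of the parts. Then $W=E(J-I)E^T$. This matrix has one positive eigenvalue, and $\ker W=\ker E^T$. Hence $Z$ is the union of the parts with at least two vertices. When $Z\neq\emptyset$, we have $W_{ZZ}=0$ exactly when there is only one such part. Theorem 3 applies. ∎

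All five values occur with four views. The complete graph, the star, the complete graph minus an edge, the four-cycle and the path give $2$, $3/2$, $4/3$, $1$ and $0$, respectively. For every $L\ge4$, forbidding the hop between a single pair of views lowers the exponent from $2$ to $4/3$.

### 6.2 The generalized multi-view kernel

In [1, Section 5.8], transitions within a view are given a weight $\eta\in[0,1]$. This is the two-view rule
$$W_\eta=\begin{pmatrix}\eta&1-\eta\\1-\eta&\eta\end{pmatrix}.$$

**Corollary 3.** The exponent $\gamma(W_\eta)$ is $2$ for $\eta<1/2$, is $1$ for $\eta=1/2$, and is $0$ for $\eta>1/2$. For $\eta<1/2$,
$$\lambda_j(\widehat K_{W_\eta})\le\frac{(1-\eta)^2}{4(1-2\eta)}\,\mu_j^2,$$
and the constant is best possible.

*Proof.* The eigenvalues of $W_\eta$ are $1$ and $2\eta-1$, so Theorem 3 gives the exponents. The bound is (5) with $B=(1-\eta)J$ and $\tau_l=1-2\eta$.

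For sharpness, let $K_l=u_lu_l^T$, where $u_1,u_2\in\mathbb R^2$ are unit vectors with Gram matrix $G$. The eigenvalues of $K^+$ are those of $G$, namely $1\pm u_1\cdot u_2$. The nonzero eigenvalues of $\widehat K_{W_\eta}$ are those of $(1-\eta)G-(1-2\eta)I$.

The number $2(1-2\eta)/(1-\eta)$ lies in $(0,2]$. Choose the angle between $u_1$ and $u_2$ so that it equals $\mu_j$ for $j=1$ or $j=2$. Then $\lambda_j(\widehat K_{W_\eta})=1-2\eta$, which is equality. ∎

For any number of views, restoring the diagonal blocks of $\widehat K$, as considered in [5], gives the rule $W=J$. This lowers the exponent from $2$ to $1$.

## 7. Discussion

We have determined the worst-case spectral decay of a multi-view diffusion kernel, relative to the kernel sum, for every hopping rule. The eigenvalues are squared exactly when the rule is invertible and has a single positive eigenvalue. The rule of [1] is the only simple graph with this property.

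Definition 2 compares eigenvalues with the same index, which corresponds to comparing embeddings of the same dimension. A bounded shift of the index does not improve the exponents. To see this, take the direct sum of $n$ copies of an example from Section 5.4. The old values of $\mu_3$ and $\lambda_3(\widehat K_W)$ then become $\mu_{2n+1}$ and $\lambda_{3n}(\widehat K_W)$.

Multiplying the index by $L$, on the other hand, removes the differences between the rules. Inequality (5) with $B=(\|W\|+1)I$ and $\tau_l=1$ gives $\lambda_{L(j-1)+1}(\widehat K_W)\le C\mu_j^2$ for every $W$.

We have not determined the exponents for intermediate multiples of the index, or the best constant in (2) for a general rule. Our bounds concern eigenvalues only, and do not address the quality of the embedding in a particular learning task.

## 8. Appendix

We restate and prove Proposition 1 from Section 4.3.

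**Proposition 1.** For every $L\ge2$ and $\epsilon>0$, there is a finite dataset in some Euclidean space such that $L$ identical Gaussian views of it satisfy $\lambda_2(P^+)<\epsilon$ and $\lambda_2(\widehat P)>1-\epsilon$.

*Proof.* Let $K$ be the common kernel, and put $d=K\mathbf 1$. Then
$$P^+=\operatorname{diag}(d)^{-1}K,\qquad\widehat P=\frac{J-I}{L-1}\otimes(P'P^+),$$
where $P'$ is the row normalization of $K\operatorname{diag}(d)$. Every eigenvalue of $P'P^+$ is therefore an eigenvalue of $\widehat P$.

*The dataset.* Let $1/\delta\ge2$ be an integer. For $a,b\in\{1,2,3\}$, put
$$G_{ab}=\delta^{(a-b)^2},\qquad m=(1,\delta^{-2},\delta^{-4}),\qquad u=(1,\delta^{10},\delta^{10}).$$
For an integer $n$, take three groups of points, where group $a$ has $nm_a/u_a$ points. If point $i$ belongs to group $a$, place it at
$$\Big(a\sqrt{2\log(1/\delta)},\ \sqrt{2\log(1/u_a)}\;e_i\Big)\in\mathbb R\times\mathbb R^M.$$
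The affinity between two points with different indices, in groups $a$ and $b$, is $u_au_bG_{ab}$.

On vectors that are constant on each group, $K$ acts as the $3\times3$ matrix
$$n\,[\,u_aG_{ab}m_b\,]+\operatorname{diag}(1-u_a^2).$$
On vectors that are supported in group $a$ and sum to zero, it acts as the scalar $1-u_a^2$. The degree in group $a$ is $n\bar d_a+O(1)$, where $\bar d_a=u_a\sum_bG_{ab}m_b$.

*The limit $n\to\infty$.* Fix $\delta$. On vectors constant on the groups, $P^+$ and $P'$ converge to the row normalizations $Q$ and $Q'$ of $[G_{ab}m_b]$ and $[G_{ab}m_b\bar d_b]$. All other eigenvalues of $P^+$ tend to zero.

*The limit $\delta\to0$.* We have $\bar d\sim(\delta^{-1},\delta^7,\delta^6)$. Entry by entry,
$$[G_{ab}m_b]=\begin{pmatrix}1&\delta^{-1}&1\\\delta&\delta^{-2}&\delta^{-3}\\\delta^4&\delta^{-1}&\delta^{-4}\end{pmatrix},\qquad[G_{ab}m_b\bar d_b]\sim\begin{pmatrix}\delta^{-1}&\delta^6&\delta^6\\1&\delta^5&\delta^3\\\delta^3&\delta^6&\delta^2\end{pmatrix}.$$
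Consequently,
$$Q\to\begin{pmatrix}0&1&0\\0&0&1\\0&0&1\end{pmatrix},\qquad Q'\to\begin{pmatrix}1&0&0\\1&0&0\\0&0&1\end{pmatrix},\qquad Q'Q\to\begin{pmatrix}0&1&0\\0&1&0\\0&0&1\end{pmatrix}.$$
The limit of $Q$ has eigenvalues $1,0,0$, and the limit of $Q'Q$ has eigenvalues $1,1,0$. Eigenvalues depend continuously on the entries, so choosing $\delta$ small and then $n$ large proves the claim. ∎

## References

[1] O. Lindenbaum, A. Yeredor, M. Salhov, A. Averbuch. Multi-view diffusion maps. *Information Fusion* 55 (2020), 127–149. arXiv:1508.05550.

[2] R. R. Coifman, S. Lafon. Diffusion maps. *Appl. Comput. Harmon. Anal.* 21 (2006), 5–30.

[3] D. Zhou, C. J. C. Burges. Spectral clustering and transductive learning with multiple views. *Proc. ICML*, 2007.

[4] V. R. de Sa. Spectral clustering with two views. *ICML Workshop on Learning with Multiple Views*, 2005.

[5] X. Ding, C. Shen, H.-T. Wu. Generalized robust adaptive-bandwidth multi-view manifold learning in high dimensions with noise. arXiv:2602.10530, 2026.

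[6] G. Debaussart-Joniec, A. Kalogeratos. Multi-view diffusion geometry using intertwined diffusion trajectories. arXiv:2512.01484, 2025.

[7] R. A. Horn, C. R. Johnson. *Matrix Analysis*, 2nd ed., Chapter 4. Cambridge University Press, 2013.

[8] P. Finsler. Über das Vorkommen definiter und semidefiniter Formen in Scharen quadratischer Formen. *Comment. Math. Helv.* 9 (1937), 188–192.

[9] R. Bhatia, F. Kittaneh. On the singular values of a product of operators. *SIAM J. Matrix Anal. Appl.* 11 (1990), 272–277.

[10] R. Bhatia, F. Kittaneh. Notes on matrix arithmetic–geometric mean inequalities. *Linear Algebra Appl.* 308 (2000), 203–211.

[11] S. W. Drury. On a question of Bhatia and Kittaneh. *Linear Algebra Appl.* 437 (2012), 1955–1960.

[12] M. Lin. On Drury's solution of Bhatia & Kittaneh's question. arXiv:1601.05525, 2016.

[13] J. Schwinger. On the bound states of a given potential. *Proc. Natl. Acad. Sci. USA* 47 (1961), 122–129.

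[14] J. H. Smith. Some properties of the spectrum of a graph. In *Combinatorial Structures and Their Applications*, Gordon and Breach, 1970, 403–406.
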